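# The Exact Ratio of the Modified Greedy Algorithm for Submodular Knapsack at Every Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified greedy algorithm is the standard heuristic for monotone submodular maximization with a knapsack constraint. Tang et al. proved that it is a $0.405$-approximation. Baliga, Xie and Byju recently showed, with computer assistance, that its worst-case ratio is $\beta^\star\approx0.42944$. We determine its exact ratio for every curvature $\kappa\in[0,1]$ of the objective. The ratio is $1/(2+\delta(\kappa))$, where $\delta(\kappa)$ is the minimum of an explicit function of one variable, and it exceeds $\beta^\star$ whenever $\kappa<1$. More generally, if the algorithm first enumerates up to $k$ elements, its exact ratio is the smaller of $(k+1)/(k+2+\delta(\kappa))$ and $(1-e^{-\kappa})/\kappa$. All proofs can be checked by hand. The analysis also gives a data-dependent upper bound on the optimum.

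## 1 Introduction

Let $V$ be a set of $n$ elements and let $f\colon2^V\to\mathbb R$ satisfy $f(\emptyset)=0$. Write $f(T\mid S):=f(S\cup T)-f(S)$, and identify an element with its singleton. The function $f$ is *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. It is *monotone* if all these marginal gains are nonnegative. The *curvature* of a monotone submodular function [3] is the least $\kappa\in[0,1]$ such that
$$f(v\mid V\setminus\{v\})\ge(1-\kappa)f(v)\qquad\text{for all }v\in V.$$
Curvature $0$ means that $f$ is additive, and curvature at most $1$ is no restriction.

Given a monotone submodular $f$, a budget $b$ and costs $0<c(v)\le b$, we consider the problem
$$\max_{S\subseteq V} f(S)\quad\text{s.t.}\quad c(S):=\sum_{v\in S}c(v)\le b .$$
It includes the budgeted versions of coverage, sensor placement and influence maximization. We denote an optimal solution by $\mathrm{OPT}$ and assume $f(\mathrm{OPT})>0$.

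The modified greedy algorithm, MGreedy, returns the better of a greedy solution and the best single element. Wolsey [14] obtained the factor $0.357$. Tang et al. [12] proved $0.405$ and asked whether that factor is tight. Feldman, Nutov and Shoham [4] proved $0.427$, while Kulik, Schwartz and Shachnai [9] gave an instance with ratio below $0.42945$. Baliga, Xie and Byju [1] closed the gap at $\beta^\star\approx0.42944$, using branch and bound and interval arithmetic.

No larger constant therefore holds for all functions. However, the bad instances of [1, 9] have curvature $1$, and on additive functions the ratio is $1/2$. For intermediate curvature, the only curvature-dependent guarantee we know is due to Klimm and Knaack [8]. It is already below $\beta^\star$ at $\kappa=1/2$.

We find the exact ratio at every curvature. At $\kappa=1/2$, for example, the guarantee rises from $0.429$ to $0.466$. The same analysis gives the exact ratio after any fixed amount of partial enumeration. The case $\kappa=1$ without enumeration is the theorem of [1], for which our argument provides a proof without a computer.

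## 2 Modified Greedy Algorithm and Approximation Guarantees

We call $f(v\mid S)/c(v)$ the *density* of $v$ at $S$. Ties may be broken arbitrarily throughout.

**Algorithm 1 (MGreedy).**

1. Set $S_g\gets\emptyset$ and $V'\gets V$.
2. While $V'\neq\emptyset$, remove from $V'$ an element $u$ of largest density at $S_g$. Add $u$ to $S_g$ if $c(S_g)+c(u)\le b$, and abandon it otherwise.
3. Let $v^*$ maximize $f(v)$ over $V$. Return the better set $S_m$ among $S_g$ and $\{v^*\}$.

For an integer $k\ge0$, the algorithm MGreedy$_k$ tries every feasible set $Y$ with $|Y|\le k$. It runs MGreedy with objective $f(\cdot\mid Y)$ and budget $b-c(Y)$ on the elements outside $Y$ that fit this budget, if there are any, and adds $Y$ to the result. It returns the best set found, after $O(n^{k+2})$ evaluations of $f$. Thus MGreedy$_0$ is MGreedy.

For $\kappa\in[0,1]$, define
$$W(t):=\int_0^te^{-\kappa s}\,ds,\qquad A(\mu):=\mu+W(\tfrac12-\mu),\qquad B(\mu):=\mu+W\bigl(1-(1-\kappa)\mu\bigr),$$
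so that $W(t)=(1-e^{-\kappa t})/\kappa$ when $\kappa>0$. Let
$$\delta(\kappa):=\min_{0\le\mu\le1/2}\frac{1+\kappa\mu-2A(\mu)}{B(\mu)}.\tag{1}$$

**Theorem 1.** *For every $\kappa\in[0,1]$ and every integer $k\ge0$, the worst-case approximation ratio of MGreedy$_k$ over functions of curvature at most $\kappa$ is exactly*
$$\alpha_k(\kappa):=\min\left\{\frac{k+1}{k+2+\delta(\kappa)},\ W(1)\right\}.$$
*In particular, the exact ratio of MGreedy is $\alpha_0(\kappa)=1/(2+\delta(\kappa))$.*

Section 5.2 shows that $\alpha_0$ decreases strictly from $1/2$ to $\beta^\star$. Numerical values appear in Table 1.

## 3 Proof of Theorem 1

We first prove one inequality for each density threshold. Integrating over the thresholds gives a bound with a separate term and free parameters for each optimal element. Four choices of the parameters then cover all runs of the algorithm. The matching instances are in Section 5.1.

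### 3.1 Notations and Definitions

Fix $\kappa\in(0,1]$ and a function $f$ of curvature at most $\kappa$. Write $\delta=\delta(\kappa)$, let $\mu^*$ attain the minimum in (1), and put $x^+=\max\{x,0\}$.

Let $u_1,u_2,\dots$ be the elements of $S_g$ in order of addition, and let $S_j=\{u_1,\dots,u_j\}$. For every $v\in V$, let $\rho(v)$ be its density at the moment it is removed from $V'$. By submodularity and the greedy rule, $\rho$ is nonincreasing along the order of removal. The *gain* of $u\in S_g$ is $g(u):=c(u)\rho(u)$, and we extend $g$ additively to sets.

Define a nonincreasing function $r$ on $[0,b]$ by
$$r(t)=\rho(u_j)\ \text{ if }c(S_{j-1})\le t<c(S_j),\qquad r(t)=0\ \text{ if }t\ge c(S_g).$$
Then $f(S_g)=\int_0^br(t)\,dt$. If $v$ is abandoned while the current set is $S_j$, then $b-c(v)<c(S_j)$, and so
$$\rho(v)\le\rho(u_j)\le r(b-c(v)).\tag{2}$$

Fix a feasible set $O$, and let $P=O\cap S_g$. Order $O$ with the elements of $P$ first, in their order of addition. Let $w(o)$ be the marginal gain of $o$ over its predecessors in this order, and extend $w$ additively. Then $w(O)=f(O)$, and submodularity gives
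$$w(T)\le f(T)\quad(T\subseteq O),\qquad w(o)\ge g(o)\quad(o\in P).\tag{3}$$

List $O\setminus S_g$ as $o_1,o_2,\dots$ in nonincreasing order of cost, and put
$$c_i=c(o_i),\qquad w_i=w(o_i),\qquad p_i=r(b-c_i),\qquad C=\sum_{i\ge3}c_i.$$
If there are fewer than three such elements, set $c_i=w_i=p_i=0$ for the missing indices. We have $p_1\ge p_2\ge\cdots$, and (2) gives $\rho(o_i)\le p_i$.

Curvature enters the lemmas below only through the inequality
$$f(S_j\mid O)\ \ge\sum_{u\in S_j\setminus O}f(u\mid V\setminus\{u\})\ \ge\ (1-\kappa)\,g(S_j\setminus O)\qquad\text{for all }j.\tag{4}$$

### 3.2 Main Proof

For $s\ge0$, let $N(s)$ be the total gain of the elements $u\in S_g\setminus O$ with $\rho(u)>s$.

**Lemma 2.** *For every $s\ge0$,*
$$\kappa N(s)\ge\sum_{o\in O}\bigl(w(o)-c(o)\max\{s,\rho(o)\}\bigr)^+.$$

*Proof.* Let $S$ be the greedy set at the moment when exactly the elements with $\rho>s$ have been removed from $V'$. An element still in $V'$ has density at most $s$ at $S$. An already abandoned element $v$ has density at most $\rho(v)$ at $S$. Hence $f(v\mid S)\le c(v)\max\{s,\rho(v)\}$ for all $v\notin S$.

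Let $T=\{o\in O: w(o)\ge c(o)\max\{s,\rho(o)\}\}$. By (3), $T$ contains $O\cap S$. Since $f(S)=N(s)+g(O\cap S)$, we obtain
$$f(S\cup T)\le f(S)+\sum_{o\in T\setminus S}f(o\mid S)\le N(s)+\sum_{o\in T}c(o)\max\{s,\rho(o)\}.$$
On the other hand, $T\subseteq O$ together with (3) and (4) gives
$$f(S\cup T)\ge f(T)+f(S\mid O)\ge w(T)+(1-\kappa)N(s).$$
Comparing the two bounds proves the lemma. ∎

**Corollary 3.** *We have*
$$\kappa f(S_g)\ge w(P)-(1-\kappa)g(P)+\sum_i(w_i-c_ip_i)^+.\tag{5}$$
*Moreover, for every $p\ge0$ and all numbers $\theta_o\ge0$, $o\in O$,*
$$\sum_{u\in S_g\setminus O}c(u)(\rho(u)-p)^+\ge\sum_{o\in O}\bigl(W(\theta_o)w(o)-\theta_oc(o)\max\{p,\rho(o)\}\bigr).\tag{6}$$

*Proof.* For (5), take $s=0$ in Lemma 2 and use $f(S_g)=N(0)+g(P)$ and $\rho(o_i)\le p_i$.

For (6), consider $\int_0^\infty\kappa e^{-\kappa t}N(pe^{\kappa t})\,dt$. An element $u\in S_g\setminus O$ with $\rho(u)>p$ contributes $g(u)(1-p/\rho(u))$, and the other elements contribute nothing. So the integral equals the left side of (6).

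Now apply Lemma 2 inside the integral and use $\max\{pe^{\kappa t},\rho(o)\}\le e^{\kappa t}\max\{p,\rho(o)\}$. The term belonging to $o$ is at least
$$\int_0^\infty\bigl(e^{-\kappa t}w(o)-c(o)\max\{p,\rho(o)\}\bigr)^+dt.$$
Restricting this integral to $[0,\theta_o]$ and then dropping the positive part gives (6). ∎

The next lemma combines (5) and (6) so that all costs and densities cancel.

**Lemma 4.** *Let $\mu\in[0,1]$, $\theta_i\ge0$ and $\nu_i\in[0,\mu]$ satisfy*
$$\sum_ic_i(\theta_ip_1+\nu_ip_i)\ \le\ \Pi:=p_1(c_2+C)+p_2(c_1-c_2)+p_3(c_2-c_3).\tag{7}$$
*Then*
$$(1+\kappa\mu)f(S_g)\ge B(\mu)\,w(P)+\sum_i\bigl(\nu_i+W(\theta_i)\bigr)w_i.\tag{8}$$

*Proof.* Since $r$ is nonincreasing and $r(b-c_i)=p_i$,
$$\int_0^{b-c_1}r=p_1(b-c_1)+\sum_{u\in S_g}c(u)(\rho(u)-p_1)^+,\qquad \int_{b-c_1}^br\ge p_2(c_1-c_2)+p_3(c_2-c_3).$$
Feasibility of $O$ gives $b-c_1\ge c(P)+c_2+C$. Therefore
$$f(S_g)\ge\Pi+\sum_{o\in P}c(o)\max\{p_1,\rho(o)\}+\sum_{u\in S_g\setminus O}c(u)(\rho(u)-p_1)^+.$$
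Apply (6) with $p=p_1$, with $\theta_{o_i}=\theta_i$, and with $\theta_o=1-(1-\kappa)\mu$ for $o\in P$. As $\rho(o_i)\le p_1$, this yields
$$f(S_g)\ge\Pi+W\bigl(1-(1-\kappa)\mu\bigr)w(P)+(1-\kappa)\mu\,g(P)+\sum_i\bigl(W(\theta_i)w_i-\theta_ic_ip_1\bigr).$$
Add $\mu$ times (5), using $\mu(w_i-c_ip_i)^+\ge\nu_i(w_i-c_ip_i)$. The terms in $g(P)$ cancel, and (7) gives (8). ∎

We also need four estimates in the single variable $\kappa$. They are proved in Appendix A.

**Lemma 5.** *Let $\tau=(2+3\kappa)/5$. Then*

- *(a) $\dfrac{15\kappa}{64-15\kappa}\le\delta\le\dfrac{2\kappa}5$;*
- *(b) $3W(1)-W(\frac12)-2W(\frac34)\le(2+\delta)W(1)-1$;*
- *(c) $(1+\delta)\bigl(\frac35+W(\tau)\bigr)\ge1+\frac35\kappa$;*
- *(d) $\frac{11}{10}+W(\frac15)+\delta\bigl(\frac35+W(\min\{\tau,\frac7{10}\})\bigr)\ge1+\frac35\kappa$.*

**Lemma 6.** *If $f(o)\le m$ for all $o\in O$, and $0\le(2+\delta)m\le f(O)$, then*
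$$f(S_g)\ge m+W(1)\bigl(f(O)-(2+\delta)m\bigr).$$

*Proof.* The claim is trivial if $f(O)=0$, so scale $f$ to have $f(O)=1$. It suffices to find a bound
$$(1+\kappa\mu)f(S_g)\ge\gamma_1w_1+\gamma_2w_2+\gamma_3(1-w_1-w_2)\tag{9}$$
with $\gamma_1,\gamma_2\le\gamma_3$ and
$$\gamma_3\ge(1+\kappa\mu)W(1),\tag{10}$$
$$\gamma_1+\gamma_2+\delta\gamma_3\ge1+\kappa\mu.\tag{11}$$
Indeed, $w_1,w_2\le m$, so the right side of (9) is then at least
$$(\gamma_1+\gamma_2+\delta\gamma_3)m+\gamma_3\bigl(1-(2+\delta)m\bigr).$$

Whenever we use (9), we will have $\gamma_3=\mu+W(1-\sigma\mu)$ with $\mu\le\frac35$ and $0\le\sigma\le\max\{1-\kappa,\frac58\}$. These conditions imply $\sigma\le1-\kappa\mu/2$, and hence $\kappa\sigma\mu\le\ln(1+\kappa\mu)$. So (10) follows from the identity
$$\gamma_3-(1+\kappa\mu)W(1)=\frac{e^{-\kappa}}{\kappa}\bigl(1+\kappa\mu-e^{\kappa\sigma\mu}\bigr).$$
The inequalities $\gamma_1,\gamma_2\le\gamma_3$ will be immediate because $W$ is increasing. It remains to check (7) and (11).

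In the first three cases below, $p_2\ge p_1/2$, which gives
$$\Pi\ge p_1\Bigl(\frac{c_1+c_2}2+C\Bigr)+p_3(c_2-c_3).\tag{12}$$

*Case 1: $p_2\ge p_1/2$ and $c_2\ge\frac32C$.* Take $\mu=\mu^*$, all $\nu_i=\mu$, $\theta_1=\theta_2=\frac12-\mu$, and $\theta_i=1$ for $i\ge3$. The left side of (7) is at most
$$p_1\Bigl(\frac{c_1+c_2}2+C\Bigr)+\mu p_3C.$$
Since $c_2-c_3\ge C/2\ge\mu C$, (7) follows from (12). Lemma 4 gives (9) with $\gamma_1=\gamma_2=A(\mu)$ and $\gamma_3=B(\mu)$. By (1), condition (11) holds with equality.

*Case 2: $p_2\ge p_1/2$, $c_2<\frac32C$ and $p_3\le p_1/4$.* Take $\mu=\mu^*$, all $\nu_i=\mu$, and
$$\theta_1=\tfrac12-\mu,\qquad\theta_2=\tfrac12-\tfrac34\mu,\qquad\theta_i=1-\tfrac58\mu\quad(i\ge3).$$
The left side of (7) is at most
$$p_1\Bigl(\frac{c_1+c_2}2+C+\frac\mu4\bigl(c_2-\tfrac32C\bigr)\Bigr)\le\Pi.$$
We get (9) with
$$\gamma_1=A(\mu),\qquad\gamma_2=\mu+W(\tfrac12-\tfrac34\mu),\qquad\gamma_3=\min\{B(\mu),\ \mu+W(1-\tfrac58\mu)\}.$$
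The derivative of $W$ is at least $e^{-\kappa/2}$ on $[0,\frac12]$ and at most $e^{-\kappa/2}$ on $[\frac12,1]$. Hence
$$\gamma_2\ge A(\mu)+\tfrac14\mu e^{-\kappa/2},\qquad\gamma_3\ge B(\mu)-\tfrac58\mu e^{-\kappa/2}.$$
Since $\delta\le\frac25$, we obtain $\gamma_1+\gamma_2+\delta\gamma_3\ge2A(\mu)+\delta B(\mu)=1+\kappa\mu$.

*Case 3: $p_2\ge p_1/2$ and $p_3>p_1/4$.* Take $\mu=0$, $\theta_1=\frac12$, $\theta_2=\theta_3=\frac34$, and $\theta_i=1$ for $i\ge4$. The left side of (7) equals
$$p_1\Bigl(\frac{c_1+c_2}2+C+\frac{c_2-c_3}4\Bigr)\le\Pi.$$
Here we use (8) directly. Since $w_1,w_2,w_3\le m$,
$$f(S_g)\ge W(1)-m\bigl(3W(1)-W(\tfrac12)-2W(\tfrac34)\bigr),$$
and Lemma 5(b) finishes this case.

*Case 4: $p_2<p_1/2$.* Let $x=p_2/p_1\in[0,\frac12)$ and $\mu=\frac35$. Take
$$(\theta_1,\nu_1)=(0,x),\qquad(\theta_2,\nu_2)=(1-\tfrac85x,\tfrac35),\qquad(\theta_i,\nu_i)=(1-\tfrac35x,\tfrac35)\quad(i\ge3).$$
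The left side of (7) is at most $p_1(xc_1+(1-x)c_2+C)\le\Pi$. So $(1+\frac35\kappa)f(S_g)$ is at least
$$\bigl(\tfrac35+W(\tau)\bigr)w(P)+xw_1+\bigl(\tfrac35+W(1-\tfrac85x)\bigr)w_2+\bigl(\tfrac35+W(1-\tfrac35x)\bigr)\sum_{i\ge3}w_i.$$
With the weights held fixed, this expression is concave in $x$. It is therefore at least the smaller of its values at $x=0$ and $x=\frac12$.

If the value at $x=0$ is the smaller one, (9) holds with $\gamma_1=0$ and $\gamma_2=\gamma_3=\frac35+W(\tau)$. Then (11) is Lemma 5(c). Otherwise (9) holds with $\gamma_1=\frac12$, $\gamma_2=\frac35+W(\frac15)$ and $\gamma_3=\frac35+W(\min\{\tau,\frac7{10}\})$. Then (11) is Lemma 5(d). ∎

**Corollary 7.** *If $\max_{o\in O}f(o)\le m\le f(v^*)$, then*
$$f(S_m)\ge m+W(1)\bigl(f(O)-(2+\delta)m\bigr)^+.$$

*Proof.* If $(2+\delta)m\le f(O)$, apply Lemma 6. Otherwise use $f(S_m)\ge f(v^*)\ge m$. ∎

*Proof of Theorem 1.* First let $\kappa>0$. If $|\mathrm{OPT}|\le k$, the enumeration finds an optimum. Otherwise, order $\mathrm{OPT}$ by repeatedly choosing an element of largest marginal gain, and let $Y$ consist of the first $k$ elements. Put $O=\mathrm{OPT}\setminus Y$ and $m=\max_{o\in O}f(o\mid Y)$. Submodularity gives $E:=f(Y)-km\ge0$.

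The residual objective $f(\cdot\mid Y)$ also has curvature at most $\kappa$. Indeed, every marginal gain of an element $v$ in it is at least $(1-\kappa)f(v)\ge(1-\kappa)f(v\mid Y)$. Let $D=\bigl(f(O\mid Y)-(2+\delta)m\bigr)^+$. By Corollary 7, the run from $Y$ produces a set of value at least
$$E+(k+1)m+W(1)D,$$
whereas
$$f(\mathrm{OPT})\le E+(k+2+\delta)m+D.$$
A term-by-term comparison shows that the ratio is at least $\alpha_k(\kappa)$.

A function of curvature $0$ satisfies this bound for every $\kappa>0$. Letting $\kappa\to0$ and using Lemma 5(a) gives $(k+1)/(k+2)$, which equals $\alpha_k(0)$ because $\delta(0)=0$.

The reverse inequality is Theorem 9 in Section 5.1. ∎

### 3.3 Discussion

Several ingredients have earlier sources. Tang et al. [12] analyze the first two abandoned optimal elements. Baliga et al. [1] track the costliest missed elements and the densities at which they stop fitting, which are our $c_i$ and $p_i$. Comparing the greedy set with varying subsets of the optimum is the idea of Kulik et al. [9]; see also [5, Lemma 5]. Inequalities such as (4) are the usual way to use curvature [3, 8, 13], and the choice of $Y$ follows [7, 11].

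The additional step here is (6), together with its use in Lemma 4. Each optimal element receives its own parameter $\theta_o$, so there is no need to solve a piecewise differential inequality or to search over costs. Only Case 1 has to be exact. The other cases leave enough room for elementary estimates.

## 4 Data-Dependent Upper Bound

Inequality (4) involves only elements that the greedy heuristic selects. In the spirit of the greedy curvature of [3], we may therefore replace $\kappa$ by
$$\kappa_g:=1-\min_{u\in S_g,\ g(u)>0}\frac{f(u\mid V\setminus\{u\})}{g(u)}.$$
This number lies between $0$ and the curvature of $f$, and computing it takes $|S_g|+1$ further evaluations of $f$. With $\delta$ and $W$ evaluated at $\kappa_g$, define
$$\Lambda_g:=(2+\delta)f(v^*)+\frac{f(S_m)-f(v^*)}{W(1)}.$$

**Theorem 8.** *For every monotone submodular $f$,*
$$f(\mathrm{OPT})\le\Lambda_g\le\frac{f(S_m)}{\alpha_0(\kappa_g)}.$$

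*Proof.* Inequality (4), and hence Corollary 7, holds for every $\kappa\in(0,1]$ with $\kappa\ge\kappa_g$. By continuity, the corollary also holds at $\kappa=\kappa_g$ when $\kappa_g=0$. Taking $O=\mathrm{OPT}$ and $m=f(v^*)$ gives the first inequality. The second follows from $1/W(1)\le2\le2+\delta$. ∎

A run thus certifies a ratio above $\beta^\star$ whenever $\kappa_g<1$, even if $f$ has curvature $1$.

## 5 Further Discussions

### 5.1 Upper Bound on the Approximation of MGreedy

Our instances build on those of [9] and their tie-free form in [1], where cheap *fillers* lower the marginal gains of optimal elements. Here the fillers must also respect the curvature bound, and they must work against every enumerated set.

**Theorem 9.** *For every $\kappa\in[0,1]$, $k\ge0$ and $\eta>0$, there is an instance of curvature at most $\kappa$ on which MGreedy$_k$ has ratio at most $\alpha_k(\kappa)+\eta$, however ties are broken.*

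The parameters come from the optimality condition in (1). The next lemma is proved in Appendix A.

**Lemma 10.** *Let $\kappa>0$, $a=\frac12-\mu^*$ and $d=1-(1-\kappa)\mu^*$. Then $0<\mu^*<\frac12$, and*
$$2W(a)+\delta\bigl(W(d)+e^{-\kappa d}\bigr)=1,\tag{13}$$
$$2ae^{-\kappa a}+\delta d\,e^{-\kappa d}=e^{-\kappa a}.\tag{14}$$

*Proof of Theorem 9.* Fix $\varepsilon\in(0,\frac12)$.

For $\kappa=0$, take an additive function with $k+2$ elements of value and cost $1$, and one element of value $2\varepsilon$ and cost $\varepsilon$. Let $b=k+2$. Every greedy extension contains the cheap element, so the output has value at most $k+1+2\varepsilon$. The optimum is $k+2$.

Now let $\kappa>0$, and let $L$ be a large integer. Limits refer to $L\to\infty$ with $\kappa$, $k$ and $\varepsilon$ fixed.

*Blocks.* A block of type $(q,j,\omega,\theta)$, where $0<\theta\le1$, has $q+j$ *main* elements and $L$ fillers. Each main element costs $(1+j/L)\,\omega e^{-\kappa\theta}$. Each filler costs $j\omega e^{-\kappa\theta}W(\theta/L)$, and filler $i$ has weight
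$$\varphi_i=j\omega\bigl(W(i\theta/L)-W((i-1)\theta/L)\bigr)=j\omega e^{-\kappa\theta(i-1)/L}\,W(\theta/L).$$
The fillers have total weight $j\omega W(\theta)$ and total cost $(1-o(1))\,j\omega\theta e^{-\kappa\theta}$. A set consisting of main elements $J$ and fillers $F$ has value
$$\omega|J|+\Bigl(1-\frac\kappa j(|J|-q)^+\Bigr)\varphi(F).$$

The marginal gain of filler $i$ is nonincreasing in the set and lies in $[(1-\kappa)\varphi_i,\varphi_i]$. The marginal gain of a main element is $\omega$ if $|J|<q$, and $\omega-\kappa\varphi(F)/j$ otherwise. It is also nonincreasing, and it is at least $\omega e^{-\kappa\theta}\ge(1-\kappa)\omega$. So a block is monotone and submodular with curvature at most $\kappa$. The same holds for a sum of blocks on disjoint ground sets.

These formulas give two facts about densities in a block.

- **(F1)** Suppose that exactly $q$ main elements are present and that $i$ is the first missing filler. This filler has density $\lambda=e^{\kappa\theta(1-(i-1)/L)}>1$, whereas a missing main element has density at most $\lambda/(1+j/L)$.
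- **(F2)** A missing main element always has density at least $1/(1+j/L)$. Equality holds when exactly $q$ main elements and all fillers are present.

*The bound $(k+1)/(k+2+\delta)$.* Take one block of type $(k,2,1,a)$ and call its main elements *large*. Add $L$ blocks of type $(0,1,\delta/L,d)$ and call their main elements *small*. Add one element $z$ with additive value $\varepsilon$ and cost $\varepsilon$. Let $b$ be the total cost of the main elements, so that $f(\mathrm{OPT})\ge k+2+\delta$.

The cost $c^*$ of a large element tends to $e^{-\kappa a}>\frac12$. By (14), the total cost of all fillers has the same limit. Hence, for large $L$, every set with at most $k$ large elements is feasible.

We claim that no greedy extension of a set $Y$ with $|Y|\le k$ contains $k+1$ large elements. Suppose that a large element is added to a current set $S\supseteq Y$ that has exactly $k$ of them. Until this moment, only large elements can have been excluded for lack of budget.

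By (F1), $S$ contains all fillers of the large block. By (F2), the element being added has density $1/(1+2/L)$, so $S$ must contain $z$ and all small elements. By (F1) again, each small element outside $Y$ was added after all fillers of its block. Thus $S$ misses the fillers of at most $k$ small blocks, and these cost $o(1)$. It follows that
$$c(S)+c^*\ge(b-2c^*)+e^{-\kappa a}+\varepsilon+c^*-o(1)=b+\varepsilon-o(1)>b.$$
This contradiction proves the claim.

A set with at most $k$ large elements has value at most
$$k+2W(a)+\delta\bigl(1+(1-\kappa)W(d)\bigr)+\varepsilon=k+1+\varepsilon,$$
by (13) and the identity $1-\kappa W(d)=e^{-\kappa d}$. Every other candidate of the algorithm has at most $k+1$ elements, each of value at most $1$. The ratio is therefore at most $(k+1+\varepsilon)/(k+2+\delta)$.

*The bound $W(1)$.* Take $L$ blocks of type $(0,1,1/L,1)$, and let $b=(1+1/L)e^{-\kappa}$ be the total cost of their main elements. Then $f(\mathrm{OPT})\ge1$, and a set with $\ell$ main elements has value at most $W(1)+\ell/L$.

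Consider the first time, if any, that a greedy extension of $Y$ adds a main element. Fillers are cheaper than main elements, so every missing filler is still available. By (F1) and (F2), the element being added has density below $1$. By (F1), all fillers are then present in every block whose main element is not in $Y$. These fillers cost $b-o(1)$, and the remaining budget pays for only $o(L)$ main elements. Every candidate of the algorithm thus has value at most $W(1)+o(1)$.

Choosing the worse of the two instances, with $\varepsilon$ small and then $L$ large, proves the theorem. ∎

### 5.2 Dependence on the Curvature

**Theorem 11.** *The ratio $\alpha_0(\kappa)$ is strictly decreasing on $[0,1]$, with $\alpha_0(1)=\beta^\star$. As $\kappa\to0$, we have $\alpha_0(\kappa)=\frac12-\frac\kappa{16}+O(\kappa^2)$.*

*Proof.* Let $\kappa'<\kappa$, let $\delta=\delta(\kappa)\in(0,1)$, and let $\mu$ attain (1) for $\kappa$. Subscripts indicate the curvature. For $t>0$, $W_\kappa(t)$ is strictly decreasing in $\kappa$, and it is $1$-Lipschitz in $t$. So $A_{\kappa'}(\mu)\ge A_\kappa(\mu)$ and $B_{\kappa'}(\mu)>B_\kappa(\mu)-(\kappa-\kappa')\mu$. Hence
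$$2A_{\kappa'}(\mu)+\delta B_{\kappa'}(\mu)>1+\kappa\mu-\delta(\kappa-\kappa')\mu\ge1+\kappa'\mu,$$
which gives $\delta(\kappa')<\delta$.

At $\kappa=1$, put $x=1+\mu^*$. Equations (13) and (14) give
$$2x+e^{1/2-x}=2+\frac2e,\qquad\alpha_0(1)=\frac1{1+2e^{x-3/2}}.$$
These are the equations that define $\beta^\star$ in [1].

Finally, the quotient in (1) equals $\kappa(\frac14+\mu^2)+O(\kappa^2)$ uniformly in $\mu$. So $\delta(\kappa)=\kappa/4+O(\kappa^2)$. ∎

## 6 Related Work

Conforti and Cornuéjols [3] introduced curvature and proved the factor $(1-e^{-\kappa})/\kappa$ for the greedy algorithm under a cardinality constraint. Vondrák [13] obtained the same factor for matroids, using the continuous greedy algorithm and a weaker notion of curvature. Theorem 1 says exactly how much enumeration MGreedy needs to reach this factor under a knapsack constraint. Yoshida [16] achieves $1-\kappa/e-\varepsilon$ for a knapsack constraint with a continuous algorithm.

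For MGreedy itself, the successive guarantees are in [14, 2, 12, 4, 1]. Klimm and Knaack [8] analyze the variant that stops at the first budget violation, and their bound carries over to MGreedy. In our notation it equals $W(x)$, where $x\in[0,1]$ solves $W(x)=(1-x)/(2-(2-\kappa)x)$. For small $\kappa$ this is $\frac12-\frac\kappa4+O(\kappa^2)$, so its first-order loss is four times the true one. The values $\alpha_k(0)=(k+1)/(k+2)$ are classical for the additive knapsack problem; see [6].

| Algorithm | Source | $\kappa=0$ | $0.25$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| MGreedy | Tang et al. [12] | 0.405 | 0.405 | 0.405 | 0.405 | 0.405 |
| MGreedy | Klimm and Knaack [8] | 0.500 | 0.449 | 0.412 | 0.382 | 0.358 |
| MGreedy | Baliga et al. [1] | 0.429 | 0.429 | 0.429 | 0.429 | 0.429 |
| MGreedy | **Theorem 1 (exact)** | 0.500 | 0.484 | 0.466 | 0.448 | 0.429 |
| MGreedy$_1$ | **Theorem 1 (exact)** | 0.667 | 0.652 | 0.636 | 0.619 | 0.601 |
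| MGreedy$_2$ | **Theorem 1 (exact)** | 0.750 | 0.738 | 0.724 | 0.704 | 0.632 |

*Table 1. Guarantees for curvature at most $\kappa$, rounded to three decimals.*

Other algorithms do better than MGreedy on general functions. Greedy+Max achieves $1/2$ [15]. The factor $1-1/e$, which is optimal in the value oracle model [10], is reached by enumerating three elements [7, 11] or only two [4, 9]. The last entry of Table 1 is therefore known. Jiang et al. [5] recently attained $1-1/e$ with $O(n^2)$ queries by a more elaborate algorithm.

## 7 Conclusion

The modified greedy algorithm has ratio exactly $1/(2+\delta(\kappa))$ on functions of curvature at most $\kappa$. This is larger than the best possible curvature-free constant for every $\kappa<1$. The same quantity $\delta(\kappa)$ determines the exact ratio after enumerating any fixed number of elements. We leave open the exact ratios when the densest element is found only approximately, and when enumeration is combined with Greedy+Max.

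## Appendix A. Missing Proofs

*Proof of Lemma 5.* For $t\in[0,1]$, the alternating series for $W$ gives
$$\frac{\kappa t^2}2-\frac{\kappa^2t^3}6\le t-W(t)\le\frac{\kappa t^2}2-\frac{\kappa^2t^3}8.\tag{15}$$
In particular,
$$W(1)\ge1-\frac\kappa2+\frac{\kappa^2}8\ge\frac78-\frac\kappa4\ge\frac58.$$
Since $W(1)$ is convex in $\kappa$, we also have $W(1)\le1-\kappa/e\le1-\frac{11}{30}\kappa$.

(a) With $t=\frac12-\mu$, the numerator in (1) is $\kappa\mu+2(t-W(t))$. Taking $\mu=0$ gives $\delta\le(\kappa/4)/(5/8)=2\kappa/5$.

For the lower bound, (15) and $t\le\frac12$ show that the numerator is at least
$$\kappa\Bigl[\mu+\bigl(1-\tfrac\kappa6\bigr)t^2\Bigr]=\kappa X,\qquad X:=\bigl(1-\tfrac\kappa6\bigr)\bigl(\tfrac14+\mu^2\bigr)+\tfrac{\kappa\mu}6.$$
The function $B$ is concave, and $B'(0)=1-(1-\kappa)e^{-\kappa}\le\kappa(2-\kappa)$. Hence
$$B(\mu)\le Z:=1-\tfrac{11}{30}\kappa+\kappa(2-\kappa)\mu.$$
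Expanding gives
$$(64-15\kappa)X-15Z=\bigl(1-\tfrac{11}{12}\kappa+\tfrac58\kappa^2\bigr)-\bigl(\tfrac{58}3\kappa-\tfrac{25}2\kappa^2\bigr)\mu+(64-15\kappa)\bigl(1-\tfrac\kappa6\bigr)\mu^2.$$
For $\kappa\in[0,1]$, the first bracket exceeds $\frac35$, the second is below $8$, and the coefficient of $\mu^2$ exceeds $40$. The expression is thus at least
$$\tfrac35-8\mu+40\mu^2=\tfrac15+40\bigl(\mu-\tfrac1{10}\bigr)^2>0.$$
So $X/Z\ge15/(64-15\kappa)$, as required.

(b) The claim is equivalent to $\kappa\delta W(1)\ge\psi(\kappa)$, where
$$\psi(\kappa)=\kappa-2+e^{-\kappa/2}+2e^{-3\kappa/4}-e^{-\kappa}.$$
We have $\psi(0)=\psi'(0)=0$. Put $y=e^{-\kappa/4}$. Using $y^2\le(1+2y^3)/3$,
$$\psi''(\kappa)=\tfrac14y^2+\tfrac98y^3-y^4\le\tfrac1{12}+\tfrac{31}{24}y^3-y^4\le\tfrac1{12}+\tfrac{27}{256}\bigl(\tfrac{31}{24}\bigr)^4<0.38.$$
Hence $\psi(\kappa)\le0.19\kappa^2$. On the other hand, (a) gives
$$\delta W(1)\ge\frac{15\kappa\,(7/8-\kappa/4)}{64-15\kappa}\ge0.19\kappa,$$
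where the last inequality reduces to $0.965\ge0.9\kappa$.

(c) We have $\tau\in[\frac25,1]$, $\kappa=(5\tau-2)/3$ and $1+\frac35\kappa=\frac35+\tau$. By (15),
$$\tau-W(\tau)\le\kappa\tau\Bigl(\frac\tau2-\frac{(5\tau-2)\tau^2}{24}\Bigr).$$
The bracket has derivative $(12+4\tau-15\tau^2)/24>0$ on $[\frac25,1]$, and it equals $\frac38$ at $\tau=1$. Thus
$$\tau-W(\tau)\le\tfrac38\kappa\tau\le\tfrac{15}{64}\kappa\bigl(\tfrac35+\tau\bigr).$$
Equivalently, $\frac35+W(\tau)\ge(1-\frac{15}{64}\kappa)(1+\frac35\kappa)$. By (a), $(1+\delta)(1-\frac{15}{64}\kappa)\ge1$, which proves (c).

(d) By (15), $W(\frac15)\ge\frac15-\frac\kappa{50}$. It therefore suffices to show
$$\delta\bigl(\tfrac35+W(\min\{\tau,\tfrac7{10}\})\bigr)\ge0.62\kappa-0.3.$$
If $\kappa\le\frac12$, the right side is at most $0.02\kappa$. By (a), the left side is at least $\frac9{64}\kappa$.

If $\kappa\ge\frac12$, then $\tau\ge\frac7{10}$, and $W(\frac7{10})\ge1-e^{-0.7}>\frac12$. Since $\kappa(64-15\kappa)\le49$, the left side is at least
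$$\frac{16.5\,\kappa}{64-15\kappa}\ge\frac{16.5\,\kappa^2}{49}\ge\frac{\kappa^2}3.$$
The quadratic $\kappa^2/3-0.62\kappa+0.3$ has negative discriminant, so it is positive. ∎

*Proof of Lemma 10.* Let $H(\mu)=2A(\mu)+\delta B(\mu)-1-\kappa\mu$. By (1), $H\le0$ on $[0,\frac12]$ and $H(\mu^*)=0$. Direct computation gives
$$H(\mu^*)=(2+\delta-\kappa)\mu^*+2W(a)+\delta W(d)-1,$$
$$H'(\mu^*)=\kappa\bigl(2W(a)+\delta W(d)+\delta e^{-\kappa d}-1\bigr)=\kappa\bigl(\delta e^{-\kappa d}-(2+\delta-\kappa)\mu^*\bigr).$$
Since $0<\delta<1$, the last expression would be positive if $\mu^*=0$ and negative if $\mu^*=\frac12$. Either would contradict the maximality of $H(\mu^*)$. So $\mu^*$ is interior and $H'(\mu^*)=0$. This gives (13), and also
$$\delta e^{-\kappa d}=(2+\delta-\kappa)\mu^*.$$
Multiplying (13) by $\kappa$ gives $2+\delta-\kappa=2e^{-\kappa a}+(1-\kappa)\delta e^{-\kappa d}$. Substituting this into the last display yields
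$$\delta d\,e^{-\kappa d}=2\mu^*e^{-\kappa a}=(1-2a)e^{-\kappa a},$$
which is (14). ∎
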